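# Importance sampling correction versus delayed acceptance: a sharp multiplicative ordering of the asymptotic variances

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reversible Markov chain with an approximate target can be corrected either by importance sampling (IS) weights or by a delayed-acceptance (DA) step. Franks and Vihola bounded the asymptotic variance of IS by a multiple of that of DA, plus additive terms. We remove these terms: the IS variance is at most the DA variance times the supremum of the marginal weight, for every reversible base chain and however noisy the weights are. The constant is optimal. The supremum may be replaced by an average, which gives a comparison for unbounded marginal weights. For positive base chains an additive term reappears, but with the opposite sign, and this stronger inequality characterises positivity. For pseudo-marginal chains we find the optimal coefficient of the additive noise term and, when the marginal weight is bounded, determine exactly when a bound free of the noise exists.

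## 1. Introduction

Suppose that we wish to compute $\pi(\varphi)$, where $\pi$ is a probability on $\mathbf X=\mathbf T\times\mathbf Y$ of the form
$$
\pi(dx)=w(x)\,\bar\mu(dx),\qquad \bar\mu(dx):=\mu(d\theta)Q_\theta(dy),\qquad x=(\theta,y).
$$
Here the probability $\mu$ is a cheap approximation of the marginal $\nu$ of $\pi$ on $\mathbf T$. The variable $y\sim Q_\theta$ holds the randomness in an unbiased likelihood estimator, and the *weight* $w\ge0$ is known up to a constant. Its conditional mean
$$
w^*(\theta):=\int Q_\theta(dy)\,w(\theta,y)=\frac{d\nu}{d\mu}(\theta)
$$
is the *marginal weight*. The noise often makes $w$ unbounded even when $w^*$ is bounded.

This setting contains the auxiliary variable framework of Franks and Vihola [9, Section 5]. In their notation, our $\theta$, $y$ and $\varphi$ are $(\theta,u)$, $v$ and $\hat\zeta(f)$, and $w\propto\zeta(1)/\eta(1)$.

### 1.1. Corrections of an approximate chain

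Let $K$ be the Metropolis–Hastings (MH) kernel with target $\mu$ and proposal $q$, and let $\alpha(\theta)>0$ be its acceptance probability from $\theta$. The IS schemes [16] run a chain $(\Theta_k)$ with kernel $K$, set $X_k=(\Theta_k,Y_k)$, and return $\sum_{k\le n}w(X_k)\varphi(X_k)/\sum_{k\le n}w(X_k)$.

* **IS0** draws $Y_k\sim Q_{\Theta_k}$ at every iteration.
* **ISJ**, the jump chain version, draws a new $Y_k$ only when $K$ accepts.

The direct schemes run a $\pi$-reversible chain $(X_k)$ and return $n^{-1}\sum_{k\le n}\varphi(X_k)$.

* **DA1** [12] proposes $\theta'\sim K_\theta$ and $y'\sim Q_{\theta'}$, and accepts with probability $1\wedge w(x')/w(x)$.
* **DA0** [5] does the same, but stays at $x$ without drawing $y'$ when $K$ rejects.
* **PM**, the pseudo-marginal chain [2], is MH with target $\pi$ and proposal $q_\theta(d\theta')Q_{\theta'}(dy')$.

### 1.2. The asymptotic variances

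For a reversible kernel $M$ with stationary chain $(X_k)$, and a square integrable function $f$, let
$$
\operatorname{var}(M,f):=\lim_{n\to\infty}\frac1n\operatorname{var}\Big(\sum_{k=1}^nf(X_k)\Big)\in[0,\infty].
$$
Throughout, $\varphi\in L^2(\pi)$, and
$$
\bar\varphi:=\varphi-\pi(\varphi),\qquad h:=w\bar\varphi,\qquad m:=Qh,\qquad v:=Q\big((h-m)^2\big).
$$
A direct scheme with kernel $L$ has asymptotic variance $\operatorname{var}(L,\varphi)$. The IS asymptotic variances, per iteration of $K$, are
$$
\mathbb V^{\rm IS0}=\operatorname{var}(K,m)+\mu(v),\qquad
\mathbb V^{\rm ISJ}=\operatorname{var}(K,m)+\mu\Big(\frac{2-\alpha}{\alpha}\,v\Big),\tag{1}
$$
and are taken to be infinite if $m\notin L^2(\mu)$. When they are finite and $K$ is aperiodic and Harris ergodic, they are the variances in the central limit theorems for the IS estimators [16, Sections 5–6].

### 1.3. Ordering the asymptotic variances

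Let $L$ be the PM, DA0 or DA1 kernel. Assuming Harris ergodicity and $\mathbb V^{\rm IS0}<\infty$, the main theorem of [9, Sections 1.4 and 5.3] gives the upper bounds
$$
\mathbb V^{\rm IS0}\le C\operatorname{var}(L,\varphi)+\pi\big((C-w)\bar\varphi^2\big),\qquad C:=\|w\|_{L^\infty(\bar\mu)},\tag{2}
$$
$$
\mathbb V^{\rm IS0}\le c\operatorname{var}(L,\varphi)+\pi\big((c+3w)\bar\varphi^2\big),\qquad c:=\|w^*\|_{L^\infty(\mu)}.\tag{3}
$$
The coefficient $3$ becomes $1$ if $K$ is positive. For ISJ, both bounds carry the further term $2\mu(v(1-\alpha)/\alpha)$.

With unbounded noise only (3) applies. Its right side contains $\pi(w\bar\varphi^2)\ge\mu(v)$, so it does not compare the cost of the noise in IS with its cost in DA. Our main results, Theorems 4 and 7, make this comparison. They have the following consequence.

**Corollary 1.** *Suppose that $c:=\|w^*\|_{L^\infty(\mu)}<\infty$, and let $L$ be the DA0 or DA1 kernel.*

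*(i) For every $\varphi\in L^2(\pi)$,*
$$
\mathbb V^{\rm IS0}\le c\operatorname{var}(L,\varphi).
$$

*(ii) If $K$ is positive, then*
$$
\mathbb V^{\rm IS0}+\pi\big(|c-w|\,\bar\varphi^2\big)\le c\operatorname{var}(L,\varphi).
$$

*(iii) Let $L$ be the DA0 kernel. Then $\mathbb V^{\rm ISJ}\le 2c\operatorname{var}(L,\varphi)$. If the kernel of accepted moves of $K$ is positive, then (ii) holds with $\mathbb V^{\rm ISJ}$ in place of $\mathbb V^{\rm IS0}$.*

Part (i) implies both (2) and (3) for DA, and it improves (2) even when there is no noise. Finiteness of the IS variance is now a conclusion. If $\mu=\nu$, then $c=1$, so IS0 is never worse than DA, whatever the noise.

The constant $c$ is attained, and the factor $2$ in (iii) cannot be lowered. For every $K$ that is not positive, (ii) fails for some $w$ and $\varphi$. These facts are shown in Appendix C.

### 1.4. Previous work

The classical orderings [4, 13, 15] compare kernels with a common invariant law. Their version with a multiplicative constant [1, Lemma 32] has an additive term, which (2) extends to two invariant laws. We are not aware of an earlier sharpening of (2) or (3) for general Markov proposals.

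Two special cases are well understood. Deligiannidis and Lee [7, Proposition 2 of the arXiv version] proved that self-normalised IS dominates the independence sampler. This is Corollary 1(i) when $\mathbf T$ is a single point, and their bounds also give (ii) in that case. Doucet, Pitt, Deligiannidis and Kohn [8, Theorem 1] computed the DA0 variance when $\mu=\nu$, the law of the noise is free of $\theta$, and $\varphi$ depends on $\theta$ alone. Both arguments use a special structure of the jump chain that is absent here. For independent proposals with unbounded weights, see also [6].

Sherlock [14, Theorem 2] bounded the PM variance from below by a weighted second moment of the noise, assuming a left spectral gap. The quotient used in Section 5 is a rescaling of the one in that bound.

Our proofs use standard tools: the resolvent approximation of Kipnis and Varadhan [10], Thomson's principle for flows [11, Chapter 9], the variational formula of [4], and the level set decomposition by which MH kernels are shown to be positive [3, 8]. The new steps are the averaging of the DA flow over one of its two noise variables (Appendix A.2) and the Dirichlet form inequality of Lemma 13.

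### 1.5. Outline

Section 2 fixes the setting. Section 3 gives the ordering for general reversible chains, with no bound on the weights. Section 4 treats positive kernels, Section 5 treats PM, and Section 6 discusses the scope of the results. The proofs are in Appendices A and B, and the examples are in Appendix C.

## 2. Notation and definitions

### 2.1. Notation

All functions are measurable. A prime on a function means evaluation at the primed variables, as in $w'=w(x')$.

Let $M$ be a Markov kernel that is reversible for a probability $\rho$. Its Dirichlet form is $\mathcal E_M(g):=\frac12\int\rho(dx)M_x(dx')(g-g')^2$. Let $f\in L^2(\rho)$ have mean zero and spectral measure $e_f$ under $M$. We use the standard identities [4, 10]
$$
\Sigma(M,f):=\operatorname{var}(M,f)+\rho(f^2)=\int_{[-1,1]}\frac{2\,e_f(d\xi)}{1-\xi}=\sup_g\big\{4\rho(fg)-2\mathcal E_M(g)\big\}.\tag{4}
$$
They hold in $[0,\infty]$ and need no ergodicity. The supremum is over $g\in L^2(\rho)$ or, by density, over bounded $g$.

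A reversible Markov or sub-Markov kernel $M$ is *positive* if $\rho(g\,Mg)\ge0$ for all $g\in L^2(\rho)$.

### 2.2. Definitions

**Definition 2.** A *base kernel* is a sub-Markov kernel $A$ on $\mathbf T$ such that $\mu(d\theta)A_\theta(d\theta')$ is symmetric and $\alpha(\theta):=A_\theta(\mathbf T)>0$. We set
$$
\bar A_\theta(dx'):=A_\theta(d\theta')Q_{\theta'}(dy'),\qquad K:=A+(1-\alpha)I,\qquad \bar K:=\bar A+(1-\alpha)I.
$$
A *correction* of $A$ is a Markov kernel
$$
L_x(dx')=\bar A_\theta(dx')\beta(x,x')+r(x)\delta_x(dx'),
$$
where $\beta$ takes values in $[0,1]$ and $w(x)\beta(x,x')=w(x')\beta(x',x)$.

The kernels $K$, $\bar K$ and $L$ are reversible for $\mu$, $\bar\mu$ and $\pi$, respectively. The *MH correction* has $\beta=1\wedge w'/w$, with $\beta=1$ where $w=0$. It is DA1 if $A=K$, and DA0 if $A$ is the kernel of accepted moves of $K$. Other rules, such as Barker's, are also allowed.

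We define $\mathbb V^{\rm IS0}$ and $\mathbb V^{\rm ISJ}$ by (1) for any base kernel. They coincide when $A=K$. The operator $\bar K$ acts as $K$ on functions of $\theta$, and as multiplication by $1-\alpha$ on their orthogonal complement. Therefore
$$
\mathbb V^{\rm ISJ}=\operatorname{var}(\bar K,h)\qquad\text{if }h\in L^2(\bar\mu).\tag{5}
$$

The next lemma is a form of the martingale approximation of [10].

**Lemma 3.** *In the setting of (4), suppose that $\operatorname{var}(M,f)<\infty$, and let $u_t:=(1-tM)^{-1}f$. As $t\uparrow1$, the functions $u_t(x)-u_t(x')$ converge in $L^2(\rho(dx)M_x(dx'))$ to a function $J$ with $J(x,x')=-J(x',x)$. Moreover,*
$$
\int M_x(dx')J(x,x')=f(x)\quad\rho\text{-a.e.},\qquad \int\rho(dx)M_x(dx')J(x,x')^2=\Sigma(M,f).
$$

We call $J$ the *flow* of $(M,f)$, and
$$
\sigma^2(x):=\int M_x(dx')J(x,x')^2-f(x)^2
$$
its *local variance*. Thus $\sigma^2\ge0$ and $\rho(\sigma^2)=\operatorname{var}(M,f)$. If the Poisson equation $u-Mu=f$ has a solution $u\in L^2(\rho)$, then $J=u-u'$ and $\sigma^2=M(u^2)-(Mu)^2$.

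## 3. Peskun type ordering for general reversible chains

**Theorem 4.** *Let $L$ be a correction of a base kernel $A$. Suppose that $\operatorname{var}(L,\varphi)<\infty$ and $m\in L^2(\mu)$, and let $\sigma^2$ be the local variance of $(L,\bar\varphi)$. Then*
$$
\operatorname{var}(K,m)+\mu(v/\alpha)\le\pi(w^*\sigma^2).\tag{6}
$$
*In particular,*
$$
\mathbb V^{\rm IS0}\le\pi(w^*\sigma^2)\quad\text{and}\quad\mathbb V^{\rm ISJ}\le2\pi(w^*\sigma^2),\qquad\text{whereas}\qquad\operatorname{var}(L,\varphi)=\pi(\sigma^2).
$$

**Remark 5.** The proof is in Appendix A.2.

(i) By the Cauchy–Schwarz inequality, $\mu(m^2)\le\pi(w^*\bar\varphi^2)$. The condition on $m$ is therefore automatic when $w^*$ is bounded.

(ii) The theorem replaces $\sup w^*$ by the mean of $w^*$ under the probability proportional to $\sigma^2\,d\pi$. Appendix C.3 gives a class of chains with unbounded weights for which the bound has the right order.

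(iii) Suppose that $u\in L^{2p}(\pi)$ solves $u-Lu=\bar\varphi$, and that $w^*\in L^{p'}(\nu)$, where $1/p+1/p'=1$. Hölder's inequality shows that $m\in L^2(\mu)$. Since $\sigma^2\le L(u^2)$, it also gives
$$
\mathbb V^{\rm IS0}\le\|w^*\|_{L^{p'}(\nu)}\,\|u\|^2_{L^{2p}(\pi)}.
$$
For bounded $u$, the weight enters only through $\nu(w^*)=1+\chi^2(\nu\,|\,\mu)$.

## 4. Positive kernels, jump chains and subchains

We express positivity through a factorisation, which also allows a constant smaller than $\sup w^*$.

**Assumption 6.** There are a probability $\lambda$ on a measurable space $\mathbf Z$, a positive $\lambda$-reversible Markov kernel $S$, a probability kernel $R$ from $\mathbf Z$ to $\mathbf X$, and a constant $c\in(0,\infty)$, such that

(a) $\bar\mu(dx)\bar A_\theta(dx')=\mu(\alpha)\int\lambda(dz)S_z(dz')R_z(dx)R_{z'}(dx')$, and

(b) $Rw\le c$, $\lambda$-a.e.

**Theorem 7.** *Under Assumption 6, every correction $L$ of $A$ satisfies, for all $\varphi\in L^2(\pi)$,*
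$$
\mathbb V^{\rm ISJ}+\pi\big(|c-w|\,\bar\varphi^2\big)\le c\operatorname{var}(L,\varphi).\tag{7}
$$

**Proposition 8.** *Assumption 6 holds in each of the following cases, provided that the stated $c$ is finite.*

*(i) $A$ is positive, and $c=\|w^*\|_{L^\infty(\mu)}$.*

*(ii) $A=K_0^n$ for a $\mu$-reversible Markov kernel $K_0$, where $n$ is even or $K_0$ is positive, and $c=\|K_0^{\lfloor n/2\rfloor}w^*\|_{L^\infty(\mu)}$.*

**Remark 9.** Both results are proved in Appendix A.3.

(i) The kernel of accepted moves is positive for independent proposals and for Gaussian or Student random walk proposals [8, Proposition 3 and Remark 1]. In these cases the jump chain term of [9] is not needed in the comparison with DA0.

(ii) Proposition 8(ii) compares DA based on subchains of length $n$ with IS thinned by $n$. The constant is the supremum of a smoothed weight, which can be finite for unbounded $w^*$. For instance, if $K_0^{\lfloor n/2\rfloor}(\theta,\cdot)\le B\mu$ for all $\theta$, then $c\le B$ for every weight $w$.

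## 5. Pseudo-marginal MCMC

Suppose now that $\mu$ and $q_\theta$ have densities with respect to a $\sigma$-finite measure $d\theta$. Let $K$ be the MH kernel of Section 1.1, and let $P$ be the PM kernel. In general $P$ is not a correction of $K$, and a second weight enters the comparison:
$$
w^q(\theta):=\frac1{\mu(\theta)}\int\nu(\theta')q_{\theta'}(\theta)\,\mathbf 1\{q_\theta(\theta')>0\}\,d\theta'.
$$
When $q$ has symmetric support, this is the ratio of the stationary density of the PM proposals to $\mu$. Put
$$
c:=\|w^*\|_{L^\infty(\mu)},\qquad b:=\|w^q\|_{L^\infty(\nu)},\qquad\Sigma_P:=\operatorname{var}(P,\varphi)+\pi(\bar\varphi^2).
$$

**Theorem 10.** *Suppose that $\Sigma_P<\infty$ and $m\in L^2(\mu)$, and let $J$ be the flow of $(P,\bar\varphi)$.*

*(i) We have*
$$
\mathbb V^{\rm IS0}+2\mu(m^2)\le\int\pi(dx)P_x(dx')\big(w^*(\theta)\vee w^*(\theta')\big)J(x,x')^2+\pi(w\bar\varphi^2).
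$$
*In particular, if $c<\infty$, then*
$$
\mathbb V^{\rm IS0}\le c\,\Sigma_P+\pi(w\bar\varphi^2)-2\mu(m^2).\tag{8}
$$

*(ii) If $c$ and $b$ are finite, then $\mathbb V^{\rm IS0}\le(c+b)\Sigma_P$.*

**Proposition 11.** *Fix $\mu$, $q$ and a bounded marginal weight $w^*$, and let $0<b'<b$. There are a kernel $Q$, a weight $w$ with $Qw=w^*$, and a bounded $\varphi$, such that*
$$
0<\tfrac12\,b'\,\Sigma_P\le\mathbb V^{\rm IS0}=\pi(w\bar\varphi^2)<\infty.
$$

**Remark 12.** The proofs are in Appendix B.

(i) The bound (8) lowers the coefficient $3$ in (3) to $1$ without positivity, and subtracts a further term. It remains true for any $\pi$-reversible $P$ with $\mathcal E_P\le c\,\mathcal E_K$ on functions of $\theta$, which covers the abstract setting of [9, Section 5.3].

(ii) For bounded $w^*$, the supremum of $\mathbb V^{\rm IS0}/\Sigma_P$ over all noises and functions lies between $b/2$ and $b+c$. Thus a bound free of the noise exists if and only if $b<\infty$.

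(iii) If $\mu=\nu=N(0,1)$ and $q$ is a Gaussian random walk, then $c=1$ and $b=\infty$. By Proposition 11, no inequality $\mathbb V^{\rm IS0}\le c_1\Sigma_P+c_2\,\pi(w\bar\varphi^2)$ with $c_1<\infty$ and $c_2<1$ then holds for all noises and functions. So the coefficient $1$ in (8) is optimal, and Corollary 1(i) does not extend to PM.

## 6. Discussion

The bounds (2) and (3) treat DA and PM alike, but the two behave differently. Relative to DA, noise cannot make IS0 worse by more than the factor $\sup w^*$. In particular, when $w^*$ is bounded, a finite DA variance implies a finite IS variance. PM can leave a state with a large weight by moving to a region where $\mu$ is larger. For IS to compete with PM under all noises, $\mu$ must also dominate the law of the PM proposals, in the sense that $b<\infty$.

All our comparisons are per iteration. IS0 and DA1 both draw one estimator at each iteration, while ISJ and DA0 draw estimators at the rates $\mu(\alpha)$ and $\nu(\alpha)$. We have not improved the lower bound of [9] in terms of $\operatorname{ess\,inf}w$, nor the bound (2) for PM.

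## Appendix A. Proofs of the orderings for delayed acceptance

In this appendix $\mathsf E$ denotes integration against the symmetric finite measure
$$
\bar\mu(dx)\bar A_\theta(dx')=\mu(d\theta)A_\theta(d\theta')Q_\theta(dy)Q_{\theta'}(dy').
$$
Both marginals of this measure equal $\alpha\bar\mu$.

### A.1. Flows

*Proof of Lemma 3.* Write $\nabla g:=g-g'$. Its squared norm in $L^2(\rho(dx)M_x(dx'))$ is $2\mathcal E_M(g)$. Hence, for $s,t\in(0,1)$,
$$
\|\nabla u_t-\nabla u_s\|^2=2\int(1-\xi)\Big(\frac1{1-t\xi}-\frac1{1-s\xi}\Big)^2e_f(d\xi).
$$
We have $1-t\xi\ge(1-\xi)/2$ on $[-1,1]$. By (4), $(1-\xi)^{-1}$ is $e_f$-integrable, and in particular $e_f(\{1\})=0$. Dominated convergence now shows, as $t\uparrow1$, that $\nabla u_t$ is Cauchy, that $\|\nabla u_t\|^2\to\Sigma(M,f)$, and that
$$
\int M_x(dx')\nabla u_t(x,x')=(1-M)u_t(x)\longrightarrow f(x)\quad\text{in }L^2(\rho).
$$
Take an a.e. convergent subsequence. Let $J$ be its limit where a finite limit exists, and $0$ elsewhere. This version is antisymmetric everywhere, and so vanishes on the diagonal. ∎

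If $f=u-Mu$ with $u\in L^2(\rho)$, dominated convergence for the spectral measure of $u$ gives $\mathcal E_M(u_t-u)\to0$. Thus $J=\nabla u$, as stated in Section 2.2.

### A.2. The general ordering

*Proof of Theorem 4.* We may assume that $\pi(w^*\sigma^2)<\infty$. Let $J$ be the flow of $(L,\bar\varphi)$, and set
$$
j(x,x'):=w(x)\beta(x,x')J(x,x').
$$
This function is antisymmetric, and $\mathsf E|j|=\int\pi(dx)L_x(dx')|J|<\infty$. Since $J$ vanishes on the diagonal and $\beta^2\le\beta$, Lemma 3 gives
$$
\int\bar A_\theta(dx')\,j(x,x')=h(x),\qquad\int\bar A_\theta(dx')\,j(x,x')^2\le w(x)^2\sigma^2(x)+h(x)^2\tag{9}
$$
for $\pi$-a.e. $x$. All terms vanish where $w(x)=0$, so (9) holds $\bar\mu$-a.e. Define the averages
$$
j_1(\theta,x'):=\int Q_\theta(dy)\,j(x,x'),\qquad j_2(\theta,\theta'):=\int Q_{\theta'}(dy')\,j_1(\theta,x').
$$
Then $j_2$ is antisymmetric a.e., and
$$
\int\bar A_\theta(dx')j_1(\theta,x')=\int A_\theta(d\theta')j_2(\theta,\theta')=m(\theta).
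$$
We bound $\mathsf E[j_1^2]$ from above by the DA quantity, and from below by the IS quantity.

*Upper bound.* Complete $\bar A_\theta$ to a probability $\bar A^\dagger_\theta$ by placing mass $1-\alpha(\theta)$ at an extra point $\dagger$, and put $j(x,\dagger)=j_1(\theta,\dagger)=0$. By (9),
$$
\int\bar A^\dagger_\theta(dx')\big(j(x,x')-h(x)\big)^2\le w(x)^2\sigma^2(x).
$$
Both $j(x,\cdot)$ and $h(x)$ vanish where $w(x)=0$. The Cauchy–Schwarz inequality therefore gives
$$
\big(j_1(\theta,x')-m(\theta)\big)^2\le w^*(\theta)\int_{\{w>0\}}Q_\theta(dy)\,\frac{\big(j(x,x')-h(x)\big)^2}{w(x)}.
$$
Integrate this against $\bar A_\theta^\dagger(dx')$, which does not depend on $y$. We obtain
$$
\int\bar A_\theta(dx')\,j_1(\theta,x')^2-m(\theta)^2\le w^*(\theta)\,Q(w\sigma^2)(\theta).
$$
Integration against $\mu$ yields
$$
\mathsf E[j_1^2]\le\pi(w^*\sigma^2)+\mu(m^2)<\infty.\tag{10}
$$

*Lower bound.* Since $j_2$ is the conditional mean of $j_1$ given $(\theta,\theta')$,
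$$
\mathsf E[j_1^2]=\mathsf E[j_2^2]+\mathsf E[(j_1-j_2)^2].\tag{11}
$$
For bounded $G$ on $\mathbf T$, antisymmetry gives $2\mu(mG)=\mathsf E[j_2(G-G')]$. Therefore
$$
4\mu(mG)-2\mathcal E_K(G)=\mathsf E\big[2j_2(G-G')-(G-G')^2\big]\le\mathsf E[j_2^2].\tag{12}
$$
As $\mu(m)=0$, it follows from (4) that
$$
\operatorname{var}(K,m)+\mu(m^2)\le\mathsf E[j_2^2].\tag{13}
$$

For the last term of (11), we use the first identity in (9) at the point $x'$. By antisymmetry, for $\bar\mu$-a.e. $x'$,
$$
\int A_{\theta'}(d\theta)\,j_1(\theta,x')=-h(x'),\qquad\int A_{\theta'}(d\theta)\,j_2(\theta,\theta')=-m(\theta').
$$
The measure $A_{\theta'}$ has mass $\alpha(\theta')$, so
$$
\big(h(x')-m(\theta')\big)^2\le\alpha(\theta')\int A_{\theta'}(d\theta)\big(j_1(\theta,x')-j_2(\theta,\theta')\big)^2.
$$
Divide by $\alpha(\theta')$ and integrate against $\bar\mu(dx')$. By the symmetry of $\mu(d\theta)A_\theta(d\theta')$,
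$$
\mu(v/\alpha)\le\mathsf E[(j_1-j_2)^2].\tag{14}
$$

Combining (10), (11), (13) and (14), and cancelling $\mu(m^2)$, proves (6). The remaining claims follow from (1), because $1\le1/\alpha$ and $(2-\alpha)/\alpha\le2/\alpha$. ∎

### A.3. The ordering for positive kernels

Under Assumption 6, extend $\mathsf E$ to integration against
$$
\mu(\alpha)\,\lambda(dz)S_z(dz')R_z(dx)R_{z'}(dx').
$$
Conditional expectations refer to the normalisation of this measure, and $\langle\cdot,\cdot\rangle$ is the inner product of $L^2(\mu(\alpha)\lambda)$. Set
$$
\tilde K:=\bar A/\alpha,\qquad\omega:=1\wedge(w/c).
$$

**Lemma 13.** *Under Assumption 6, for every correction $L$ of $A$ and all bounded $f,g$ on $\mathbf X$,*
$$
c^{-1}\mathcal E_L(g)\le\mathsf E\big[ff'-(\tilde Kf)^2\big]+\mathsf E\big[\omega\,(g-\tilde Kf)^2\big].
$$

*Proof.* Put $F:=Rf$ and $G:=SF$, which are bounded functions on $\mathbf Z$. Then
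$$
\mathsf E[ff']=\langle F,SF\rangle,\qquad\tilde Kf(x)=\mathsf E[f(x')\mid x]=\mathsf E[G(z)\mid x].\tag{15}
$$
Let
$$
a:=(w\wedge w')/c,\qquad k:=g(x)-G(z),\qquad\Delta:=G(z)-G(z').
$$
We have $w\beta\le w\wedge w'$ and $g-g'=\Delta+k-k'$. Hence
$$
2c^{-1}\mathcal E_L(g)\le\mathsf E\big[a(\Delta+k-k')^2\big]=\mathsf E\Big[a\big\{(\Delta+k)^2+(\Delta-k')^2-\Delta^2-2kk'\big\}\Big].\tag{16}
$$
We bound the four terms in turn.

The quantity $\Delta+k$ does not depend on $x'$, and
$$
\mathsf E[a\mid x,z,z']\le\big(w(x)\wedge Rw(z')\big)/c\le\omega.
$$
So the first term is at most $\mathsf E[\omega(\Delta+k)^2]$. By symmetry, the second is at most $\mathsf E[\omega'(\Delta-k')^2]$.

For the third term, we use $a\ge\omega\wedge\omega'\ge\omega+\omega'-1$.

For the fourth, write $a=\int_0^\infty\mathbf 1\{w>ct\}\mathbf 1\{w'>ct\}\,dt$, and define
$$
\ell_t:=\mathsf E\big[k\,\mathbf 1\{w>ct\}\mid z\big],\qquad\ell:=\int_0^1\ell_t\,dt=\mathsf E[\omega k\mid z].
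$$
Fubini's theorem applies because $k$ is bounded and $\mathsf E[a]\le1/c$. The quadratic form of $S$ is nonnegative, and hence convex. It follows that
$$
\mathsf E[akk']=\int_0^\infty\langle\ell_t,S\ell_t\rangle\,dt\ge\int_0^1\langle\ell_t,S\ell_t\rangle\,dt\ge\langle\ell,S\ell\rangle.
$$

The right side of (16) is therefore at most
$$
\mathsf E\big[\Delta^2+2\Delta(\omega k-\omega'k')+\omega k^2+\omega'k'^2\big]-2\langle\ell,S\ell\rangle.
$$
Put $D:=F-G$, so that $(1-S)G=SD$. By the reversibility of $S$,
$$
\mathsf E[\Delta^2]=2\langle G,SD\rangle,\qquad\mathsf E[\Delta(\omega k-\omega'k')]=2\langle\ell,SD\rangle.
$$
Positivity gives $2\langle\ell,SD\rangle-\langle\ell,S\ell\rangle\le\langle D,SD\rangle$. Since $G+D=F$, we conclude that
$$
c^{-1}\mathcal E_L(g)\le\langle F,SD\rangle+\mathsf E[\omega k^2]=\mathsf E[ff']-\mathsf E[G^2]+\mathsf E[\omega k^2].\tag{17}
$$

Finally, $\omega\le1$ and $g$ are functions of $x$. By (15),
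$$
\begin{aligned}
\mathsf E[\omega k^2]&=\mathsf E\big[\omega(g-\tilde Kf)^2\big]+\mathsf E\big[\omega(G-\tilde Kf)^2\big]\\
&\le\mathsf E\big[\omega(g-\tilde Kf)^2\big]+\mathsf E[G^2]-\mathsf E\big[(\tilde Kf)^2\big].
\end{aligned}
$$
Inserting this in (17) completes the proof. ∎

*Proof of Theorem 7.* We may assume that $\operatorname{var}(L,\varphi)<\infty$. Let $f$ and $\psi$ be bounded functions on $\mathbf X$. Take $g=(\tilde Kf+\psi)/c$ in (4), and apply Lemma 13 to the pair $f$, $\tilde Kf+\psi$. This gives
$$
\frac c2\,\Sigma(L,\bar\varphi)\ge\Big\{2\bar\mu(h\tilde Kf)-\mathsf E\big[ff'-(\tilde Kf)^2\big]\Big\}+\Big\{2\bar\mu(h\psi)-\bar\mu(\alpha\omega\psi^2)\Big\}.\tag{18}
$$

Let $\psi$ run through the truncations of $\mathbf 1\{w>0\}\,h/(\alpha\omega)$. The second bracket then increases to $\pi((w\vee c)\bar\varphi^2/\alpha)$. The choice $f=0$ shows that this limit is finite. Hence $\bar\mu(h^2/\alpha)=\pi(w\bar\varphi^2/\alpha)$ is finite, and $h\in L^2(\bar\mu)$.

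For the first bracket, note that $\mathsf E[f\tilde Kf]=\mathsf E[ff']$ and $\mathcal E_{\bar K}(f)=\mathsf E[f^2-ff']$. Expanding $\mathsf E[(h/\alpha-f+\tilde Kf)^2]\ge0$ shows that the bracket is at least
$$
2\bar\mu(hf)-\mathcal E_{\bar K}(f)-\pi(w\bar\varphi^2/\alpha).
$$
Take the supremum over $f$ and $\psi$ in (18), and use (4) and $\alpha\le1$. We get
$$
c\,\Sigma(L,\bar\varphi)\ge\Sigma(\bar K,h)+2\pi\big((c-w)_+\,\bar\varphi^2\big).
$$
By (5), $\Sigma(\bar K,h)=\mathbb V^{\rm ISJ}+\pi(w\bar\varphi^2)$. Subtract $c\,\pi(\bar\varphi^2)$ from both sides. The identity $w-c+2(c-w)_+=|c-w|$ then gives (7). ∎

*Proof of Proposition 8.* Take $\mathbf Z=\mathbf T$. For (i), let $\lambda=\alpha\mu/\mu(\alpha)$, $S=A/\alpha$ and $R_z(dx)=\delta_z(d\theta)Q_\theta(dy)$.

For (ii), let $i=\lfloor n/2\rfloor$, $\lambda=\mu$, $S=K_0^{n-2i}$ and $R_z(dx)=K_0^i(z,d\theta)Q_\theta(dy)$. Then $S$ is positive and $Rw=K_0^iw^*$. Condition (a) follows from $\mu(dz)K_0^i(z,d\theta)=\mu(d\theta)K_0^i(\theta,dz)$. ∎

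*Proof of Corollary 1.* There is nothing to prove if $\operatorname{var}(L,\varphi)=\infty$. Otherwise, part (i) and the first claim of (iii) follow from Theorem 4 and Remark 5(i). The second claim of (iii) follows from Theorem 7 and Proposition 8(i).

The same two results with $A=K$ give (ii) for DA1. The Dirichlet form of DA0 is at most that of DA1, as observed in [9, Appendix B]. By (4), DA0 has the larger asymptotic variance, so (ii) holds for it too. ∎

## Appendix B. Proofs for the pseudo-marginal comparison

Write $s:=\mu(\theta)q_\theta(\theta')$ and $s':=\mu(\theta')q_{\theta'}(\theta)$. Then
$$
2\mathcal E_K(G)=\int(s\wedge s')(G-G')^2\,d\theta\,d\theta',
$$
$$
2\mathcal E_P(g)=\int(sw\wedge s'w')(g-g')^2\,d\theta\,Q_\theta(dy)\,d\theta'\,Q_{\theta'}(dy').
$$

*Proof of Theorem 10.* (i) Let $\hat w:=w^*(\theta)\vee w^*(\theta')$, which is positive and finite a.e. under $\pi(dx)P_x(dx')$. As in [9, Appendix B], Jensen's inequality gives
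$$
\int Q_\theta(dy)Q_{\theta'}(dy')\,(sw\wedge s'w')\le(s\wedge s')\,\hat w.
$$
Thus, for bounded $G$ on $\mathbf T$,
$$
\begin{aligned}
4\mu(mG)&=2\int\pi(dx)P_x(dx')\,J\,(G-G')\\
&\le\int\pi(dx)P_x(dx')\Big(\hat wJ^2+\frac{(G-G')^2}{\hat w}\Big)\le\int\pi(dx)P_x(dx')\,\hat wJ^2+2\mathcal E_K(G).
\end{aligned}
$$
By (4), $\operatorname{var}(K,m)+\mu(m^2)$ is at most the last integral. Adding $\mu(v)+\mu(m^2)=\pi(w\bar\varphi^2)$ proves the first claim. By Lemma 3 the integral is at most $c\,\Sigma_P$, which gives (8).

(ii) We have $(g-g')^2\le2g^2+2g'^2$ and $sw\wedge s'w'\le s'w'\,\mathbf 1\{sw>0\}$. By symmetry, for bounded $g$,
$$
\mathcal E_P(g)\le2\bar\mu\big(w^q\,\mathbf 1\{w>0\}\,g^2\big)\le2b\,\bar\mu(g^2).
$$
So $\Sigma_P\ge4\bar\mu(hg)-4b\,\bar\mu(g^2)$. Optimising over $g$ gives $\pi(w\bar\varphi^2)=\bar\mu(h^2)\le b\,\Sigma_P$. Now apply (8). ∎

Under the hypothesis of Remark 12(i), the choice $g=G/c$ in (4) gives $\operatorname{var}(K,m)+\mu(m^2)\le c\,\Sigma_P$ directly, and (8) follows as above.

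*Proof of Proposition 11.* Fix $n\ge2$, and let $y=(W,\epsilon)$ have independent components. Here $\epsilon$ is a fair sign, and $W$ equals $n$ with probability $n^{-2}$ and $n/(n+1)$ otherwise. Then $W$ has mean one. Set $w:=w^*(\theta)W$.

Let $a_n(\theta)$ be the PM acceptance probability from $(\theta,n,\epsilon)$. Where $\nu(\theta)>0$,
$$
n\,w^*(\theta)\,a_n(\theta)\ge\frac1{\mu(\theta)}\int\Big(n\,s\,w^*(\theta)\wedge\frac n{n+1}\,s'\,w^*(\theta')\Big)d\theta',
$$
and the right side increases to $w^q(\theta)$ as $n\to\infty$. For large $n$, the set
$$
B:=\{\theta:\nu(\theta)>0,\ n\,w^*(\theta)\,a_n(\theta)>b'\}
$$
therefore has $\nu(B)>0$.

Take $\varphi:=\epsilon\,\mathbf 1\{W=n\}\mathbf 1_B(\theta)$. Then $\pi(\varphi)=0$ and $m=0$, so
$$
\mathbb V^{\rm IS0}=\pi(w\varphi^2)=\nu(w^*\mathbf 1_B)\in(0,\infty).
$$
Each accepted move draws a fresh sign. Hence $P$ acts on functions of the form $\epsilon\,\mathbf 1\{W=n\}G(\theta)$ as multiplication by $1-a_n$. By (4),
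$$
0<\Sigma_P=2\pi(\varphi^2/a_n)\le2\pi(w\varphi^2)/b'.\qquad∎
$$

## Appendix C. Examples of sharpness

In all three examples $L$ is the MH correction.

### C.1. The constant is attained

This is a lazy variant of a three-point example in [9, Appendix D]. Fix $c>1$, and let $\mathbf T=\{-1,0,1\}$, with no noise. Put
$$
\mu(\pm1)=\frac1{2c},\qquad w(\theta)=c|\theta|,\qquad\varphi(\theta)=\theta.
$$
Let $A=K$, with nonzero off-diagonal entries
$$
K(1,-1)=K(-1,1)=\frac14,\qquad K(1,0)=\frac{c-1}{4c},\qquad K(0,1)=\frac1{8c}.
$$
This kernel is $\mu$-reversible. It is positive because its diagonal entries exceed $1/2$.

The function $u=(-2c,2c,2c)$ solves $u-Ku=h$, so $\mathbb V^{\rm IS0}=2\mu(hu)-\mu(h^2)=3c$. On $\{-1,1\}$ the chain $L$ changes sign with probability $1/4$, so $\operatorname{var}(L,\varphi)=3$. Equality holds in Corollary 1(i) and (ii).

### C.2. Positivity is necessary, and the factor two is optimal

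Let $A$ be any base kernel, and let $p\in(0,1)$. Independently of $\theta$, let $w=1/p$ with probability $p$, and $w=0$ otherwise. Thus $c=1$. Let $\varphi=\varphi(\theta)$ have mean zero and variance one under $\mu$, and put
$$
\tau:=\operatorname{var}(K,\varphi),\qquad\kappa:=1/p-1.
$$
On $\{w>0\}$, the chain $L$ moves $\theta$ according to $pK+(1-p)I$. Also $m=\varphi$ and $v=\kappa\varphi^2$. By (1) and (4),
$$
\operatorname{var}(L,\varphi)=\tau+\kappa+\kappa\tau,\qquad\mathbb V^{\rm IS0}=\tau+\kappa,\qquad\pi\big(|1-w|\varphi^2\big)=\kappa.
$$
The inequality of Corollary 1(ii) is here equivalent to $\tau\ge1$, and it is an equality if $K\varphi=0$. If $K$ is not positive, there is a $\varphi$ with spectral measure in $[-1,0)$. Then $\tau<1$, and the inequality fails.

Now let $\mu$ be uniform on $\{-1,1\}$, let $\varphi(\theta)=\theta$, and let $A_\theta=\alpha\delta_{-\theta}$ with $\alpha$ constant. This is the kernel of accepted moves for a proposal that leaves the support of $\mu$ with probability $1-\alpha$. Then $\tau=(1-\alpha)/\alpha$, and
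$$
\operatorname{var}(L,\varphi)=\tau+\frac\kappa\alpha,\qquad\mathbb V^{\rm ISJ}=\tau+\frac{\kappa(2-\alpha)}\alpha.
$$
So (6) is an equality. Moreover, $\mathbb V^{\rm ISJ}/\operatorname{var}(L,\varphi)\to2-\alpha$ as $p\to0$, and $\alpha$ may be arbitrarily small.

### C.3. Unbounded marginal weights

Let $A=K$ be a birth and death chain on $\{0,1,2,\dots\}$, with no noise. Suppose that $w>0$, and that $w'/w\le\gamma$ for all neighbouring states. Assume the hypotheses of Theorem 4.

Here $j_2=j=(w\wedge w')J$. There is a bounded $G$ with $G-G'=j$ on any given finite set of edges, and $G=G'$ on all other edges. The supremum of the left side of (12) is therefore $\mathsf E[j^2]$. This gives
$$
\mathbb V^{\rm IS0}+\mu(h^2)=\mathsf E\big[(w\wedge w')^2J^2\big],\qquad\pi(w\sigma^2)+\mu(h^2)=\mathsf E\Big[(w\wedge w')\,\frac{w+w'}2\,J^2\Big].
$$
Consequently,
$$
\mathbb V^{\rm IS0}+\mu(h^2)\le\pi(w\sigma^2)+\mu(h^2)\le\frac{1+\gamma}2\big(\mathbb V^{\rm IS0}+\mu(h^2)\big).
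$$
The bound of Theorem 4 is thus finite exactly when the IS variance is.

For instance, let $\mu(\theta)\propto3^{-\theta}$ and $\nu(\theta)\propto2^{-\theta}$, and let $K$ be MH with simple random walk proposals. Both $K$ and $L$ are reflected random walks with negative drift, so both have spectral gaps. Also $\gamma=3/2$ and $\mu(w^2)<\infty$. The bound of Theorem 4 is then finite for every bounded $\varphi$, while the constants in (2) and (3) are infinite.
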